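# Joint set-up lot-sizing with ranked nonspeculative costs: almost linear time for polynomially bounded data, and a strongly polynomial dynamic program

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the time needed to solve the lot-sizing problem in which $m$ items share batches of constant capacity over $T$ periods, and a set-up cost is paid for each batch. The storage costs are assumed to be nonspeculative and to rank the items in the same way in every period. Anily, Tzur and Wolsey solved this problem by a linear program with $O(mT^2)$ variables and constraints, whereas an instance consists of only $O(mT)$ numbers. We show that the extra factor $T$ can be avoided. For integer data of size at most $U$, an optimal plan can be found deterministically in time $(mT)^{1+o(1)}(\log U)^{O(1)}$. For polynomially bounded data this is best possible up to the $o(1)$ term. The algorithm solves a sequence of small network relaxations, each of which closes at least a quarter of the remaining gap. We also give a dynamic programming algorithm that uses $O(mT^2+T^4)$ arithmetic operations, whatever the size of the data, when each period allows at most one batch. Arbitrary bounds on the number of batches require one additional minimum cost flow computation on $O(mT)$ arcs.

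**Keywords** Multi-item lot-sizing · Joint set-up cost · Surrogate products · Minimum cost flow · Dynamic programming

## 1 Introduction

Several items with known demands are to be produced, or shipped, over a finite horizon. They share batches that hold $C$ units each. Every batch has a fixed cost, the number of batches in a period is limited, and stock is charged per unit and per period. We look for a cheapest plan that meets all demands on time.

As usual, unit production costs are absorbed into the storage costs $h^i_t$. Throughout we make the two assumptions of Anily, Tzur and Wolsey [2]:

(i) the costs are *nonspeculative*: $h^i_t\ge 0$ for every item $i$ and period $t$;

(ii) the costs satisfy *dominance*: $h^1_t\ge h^2_t\ge\dots\ge h^m_t$ in every period $t$.

Following [2], we call the resulting problem $FAM^*$. That paper combines the $i$ dearest items into a surrogate product, for each $i$, and obtains a tight linear program with $O(mT^2)$ variables and constraints. The program has a variable for every surrogate and every pair of periods, so it is larger than the instance by a factor of order $T$. Our question is whether this factor is part of the difficulty of the problem. Can $FAM^*$ be solved in about the time that it takes to read it?

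We show that it can, provided that the numbers are of moderate size. For integer data bounded by $U$, the problem reduces to $O(\log(mTU))$ minimum cost flow problems with $O(mT\log^3(mTU))$ arcs each. It can therefore be solved exactly in time $(mT)^{1+o(1)}(\log U)^{O(1)}$ (Theorem 5).

For data of any size we give a dynamic programming algorithm (Theorem 9). It needs $O(mT^2+T^4)$ operations if there is at most one batch per period, and one additional flow computation on $O(mT)$ arcs otherwise. This also addresses the question at the end of [2], which asks for a dynamic program or combinatorial algorithm that improves on linear programming.

For one item with nonspeculative costs, linear time has long been known in the uncapacitated case, see for example Wagelmans et al. [17]. With constant capacities, Pochet and Wolsey [15] found a tight formulation of quadratic size, and the best published running time that we know of is the $O(T^2\log T)$ of Van Vyve [16].

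For several items, Anily and Tzur [1] gave an $O(mT^{m+5})$ algorithm for stationary costs. Even et al. [9] gave a dynamic program under (i) and (ii) that allows varying capacities and is polynomial when the demands are polynomially bounded. Without (ii) the problem is strongly NP-hard, as shown by Levi et al. [12].

The best earlier bounds for $FAM^*$ that we know of come from network flows. By the method of Conforti et al. [7], the problem can be written as the dual of a minimum cost flow problem with $O(mT^2)$ arcs. The flow algorithms of Chen et al. [6] and van den Brand et al. [4] then take time $(mT^2)^{1+o(1)}$ on polynomially bounded data. The strongly polynomial algorithm of Orlin [14] takes $O(m^2T^4\log^2(mT))$ operations. Theorem 5 removes a factor $T$ from the first bound, and Theorem 9 improves the second. Recently Zambelli [18] proved strong polynomiality for the general class of mixed-integer dual network problems.

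Section 2 expresses the problem in terms of the cumulative numbers of batches. Section 3 contains the almost linear algorithm, and Sect. 4, which is independent of it, contains the dynamic program. Section 5 discusses limitations and open questions.

## 2 The joint set-up problem and its surrogate products

We use the following data.

- $d^i_t$ and $h^i_t$ are the demand and the unit storage cost of item $i$ in period $t$.
- $q_t$ is the cost of a batch in period $t$.
- $v_t$ is the largest number of batches allowed in period $t$.
- $C\ge1$ is the capacity of a batch.

All data are nonnegative integers. A double subscript denotes a sum over periods, as in $d^i_{kl}=\sum_{t=k}^l d^i_t$. With production $x^i_t$, stocks $s^i_t$ and numbers of batches $y_t$, the problem is

$$\min\ \sum_{i,t}h^i_ts^i_t+\sum_t q_ty_t \tag{1}$$

$$s^i_{t-1}+x^i_t=d^i_t+s^i_t,\qquad s^i_0=0\qquad\text{for all } i,t \tag{2}$$

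$$\sum_i x^i_t\le Cy_t,\qquad y_t\le v_t\qquad\text{for all } t \tag{3}$$

$$\mathbf x,\mathbf s,\mathbf y\ge 0,\qquad \mathbf y\text{ integer}. \tag{4}$$

Surrogate $i$ has demand $D^i_t=\sum_{j\le i}d^j_t$, stock $S^i_t=\sum_{j\le i}s^j_t$ and storage cost $H^i_t=h^i_t-h^{i+1}_t\ge0$, where $h^{m+1}_t=0$. The total storage cost is $\sum_{i,t}H^i_tS^i_t$.

Let $z_t=y_1+\dots+y_t$, and define

$$P=\{\mathbf z\in\mathbb R^{T+1}: z_0=0,\ \ 0\le z_t-z_{t-1}\le v_t,\ \ Cz_t\ge D^m_{1t}\ \text{ for }1\le t\le T\},$$

$$M^i_t(\mathbf z)=\max_{t\le l\le T}\,(D^i_{1l}-Cz_l),$$

$$f(\mathbf z)=\sum_{t=1}^T q_t(z_t-z_{t-1})+\sum_{i=1}^m\sum_{t=1}^T H^i_t\,\bigl(M^i_t(\mathbf z)-D^i_{1t}+Cz_t\bigr). \tag{5}$$

List the units of demand by item, starting with item 1, and within an item by due date. The *rank* of a unit is its position in this list. The *greedy plan* for $\mathbf z$ is built backwards, for $t=T,\dots,1$. Among the units that are due in $t$ or later and have not yet been placed, period $t$ produces those of smallest rank, up to its capacity $Cy_t$. If $\mathbf z$ is fractional, units may be split.

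The first observation is the surrogate reduction of [2]. We include the short argument.

**Observation 1** *A real vector $\mathbf y$ extends to a nonnegative solution of (2)–(3) if and only if $\mathbf z\in P$. In that case the greedy plan is a cheapest extension. It costs $f(\mathbf z)$ and can be computed in $O(mT)$ operations.*

Indeed, summing (2) and (3) gives $S^i_t\ge D^i_{t+1,l}-C(z_l-z_t)$ for $l\ge t$. Hence $\mathbf z\in P$ is necessary, and $S^i_t\ge M^i_t(\mathbf z)-D^i_{1t}+Cz_t$. The greedy plan has $S^i_T=0$ and $S^i_{t-1}=(S^i_t+D^i_t-Cy_t)^+$, so it attains all these bounds. It leaves no unit unplaced when $\mathbf z\in P$.

The second observation is immediate from the construction.

**Observation 2** *Let $\mathbf z\in P$ be integer. If the greedy plan produces the unit of rank $\rho$ in period $t$, then every unit of smaller rank that is due in $t$ or later is produced in $t$ or later. If period $t$ has spare capacity, the same holds for the units of every rank.*

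We assume that $P\neq\emptyset$, which is checked by trying $\mathbf y=\mathbf v$. It remains to minimize $f$ over the integer points of $P$. Let $f^*$ denote the minimum.

## 3 An almost linear algorithm

In this section all data are at most $U$, where $U\ge2$, and $L=\log(mTU)$.

### 3.1 Relaxations defined by tilings

Collecting terms in (5) gives

$$f(\mathbf z)=K+\sum_t c_tz_t+\sum_{i,t}H^i_tM^i_t(\mathbf z),$$

where $K=-\sum_{i,t}H^i_tD^i_{1t}$ and $c_t=q_t-q_{t+1}+Ch^1_t$, with $q_{T+1}=0$. We interpret the last sum as a volume. This is a geometric form of the enumeration of remainders modulo $C$ that underlies the formulations in [2, 7, 15].

Give surrogate $i$ a *board* of *cells*

$$\Omega^i=\{1,\dots,H^i_{1T}\}\times\{1,\dots,C\}.$$

The first coordinate is the column and the second is the height. Different boards are disjoint, and the algorithm never lists their cells. For each period $l$, board $i$ has two *corners*:

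- one at $(H^i_{1l},\,C)$, with weight $\lfloor D^i_{1l}/C\rfloor$;
- one at $(H^i_{1l},\,D^i_{1l}\bmod C)$, with weight $\lfloor D^i_{1l}/C\rfloor+1$.

We write $a_e$ for the weight of a corner $e$ and $t(e)$ for its period. Corners that share a position are kept distinct. A corner *covers* the cells of its board that are less than or equal to it in both coordinates. For a cell $p$, put

$$\varphi_{\mathbf z}(p)=\max\{a_e-z_{t(e)}: e\text{ covers }p\}.$$

This function is nonincreasing in both coordinates of $p$.

**Lemma 1** *For integer $\mathbf z$, we have $f(\mathbf z)=K+\sum_tc_tz_t+\sum_p\varphi_{\mathbf z}(p)$, where $p$ runs over the cells of all boards.*

*Proof* Let $p=(\alpha,\beta)\in\Omega^i$ with $H^i_{1,t-1}<\alpha\le H^i_{1t}$. A corner of period $l$ covers $p$ only if $l\ge t$. For each $l\ge t$, the largest weight of such a corner is $\lfloor (D^i_{1l}+C-\beta)/C\rfloor$. Since $\mathbf z$ is integer,

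$$\varphi_{\mathbf z}(p)=\bigl\lfloor (M^i_t(\mathbf z)+C-\beta)/C\bigr\rfloor .$$

These values add up to $M^i_t(\mathbf z)$ over $\beta=1,\dots,C$, and there are $H^i_t$ choices of $\alpha$. □

After rounding $D^m_{1t}/C$ up, write the inequalities of $P$ as $z_l-z_k\ge r_{kl}$ for $(k,l)\in A$. Here $|A|\le3T$ and the $r_{kl}$ are integers.

A *tiling* $\mathcal T$ is a partition of the boards into rectangles, called tiles. A tile $\tau$ has $|\tau|$ cells, and $\tau^+$ is its top right cell. Evaluating $\varphi_{\mathbf z}$ only at the cells $\tau^+$ gives the linear program $LP(\mathcal T)$:

$$\min\ K+\sum_tc_tz_t+\sum_{\tau\in\mathcal T}|\tau|\,\phi_\tau \tag{6}$$

$$\phi_\tau+z_{t(e)}\ge a_e\qquad\text{whenever } e\text{ covers }\tau^+ \tag{7}$$

$$z_l-z_k\ge r_{kl}\quad\text{for }(k,l)\in A,\qquad z_0=0. \tag{8}$$

Its dual has a variable $g_{\tau e}\ge0$ for each constraint (7) and a variable $\pi_{kl}\ge0$ for each $(k,l)\in A$:

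$$\max\ K+\sum_ea_ew_e+\sum_{(k,l)\in A}r_{kl}\pi_{kl} \tag{9}$$

$$\sum_eg_{\tau e}=|\tau|\quad\text{for all }\tau,\qquad \sum_\tau g_{\tau e}=w_e\quad\text{for all }e \tag{10}$$

$$\sum_{e:\,t(e)=t}w_e+\sum_k\pi_{kt}-\sum_l\pi_{tl}=c_t\qquad\text{for }1\le t\le T. \tag{11}$$

The dual is an uncapacitated network flow problem. Each tile supplies its area, which passes through the corners to the period nodes, and node 0 restores the balance. We call a feasible solution a *flow for* $\mathcal T$, and $\mathbf w$ its *loads*. Note that (9) and (11) involve only $\mathbf w$ and $\boldsymbol\pi$.

The primal is feasible and bounded. By total unimodularity both programs have integer optimal solutions. Let $V(\mathcal T)$ be their common value. Lemma 1 and the monotonicity of $\varphi_{\mathbf z}$ give the following.

**Observation 3** *For every tiling, $V(\mathcal T)$ is an integer and $V(\mathcal T)\le f^*$. Equality holds for the tiling by single cells.*

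### 3.2 Improving a tiling

An integer flow for any tiling yields an assignment of every cell to a corner covering it, in which corner $e$ receives $w_e$ cells. We first show that the same loads can be obtained from few rectangles, however many tiles there were. The rule used is a form of Glover's greedy matching rule [10].

**Lemma 2** *Let $\mathbf w$ be the loads of an integer flow for some tiling. In $O(mT\log(2T))$ operations one can partition the boards into $O(mT)$ rectangles and give each an owner, which is a corner covering all its cells, so that each corner $e$ owns a total area of $w_e$.*

*Proof* Treat one board at a time, and take its corners with $w_e>0$ in order of nondecreasing height. Corner $e$ scans the free cells that it covers, by columns from right to left and within a column from the bottom up. It takes the first $w_e$ of them.

We claim that some assignment with loads $\mathbf w$ always agrees with the choices made so far. Suppose that this holds before $e$ is treated. Then $e$ covers at least $w_e$ free cells, so its choice is well defined. If the assignment gives $e$ a cell $p$ that $e$ did not choose, then it gives some chosen cell $p'$ to a later corner $e'$. The cell $p$ is not to the right of $p'$. Its height is at most that of $e$, and hence at most that of $e'$. Thus $e'$ covers $p$, and the two cells can be exchanged. Repeating this proves the claim. In particular, every cell is eventually taken.

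At any time, the cells taken from a column form a bottom segment that is no higher than the current corner. Store this profile in a balanced search tree, as a list of intervals of columns of equal height. To treat $e$, split the list after the column of $e$ and move left. Each interval visited before the last is raised to the height of $e$, which gives at most one rectangle. In the last interval, some columns are raised fully and at most one is raised in part. This takes at most two further splits and gives at most two rectangles. Finally, merge the fully raised intervals.

Each corner makes at most three splits, and a corner that visits $n$ intervals removes at least $n-2$ by merging. So there are $O(T)$ visits, rectangles and tree operations on each board. □

Now cut each side of each of these rectangles into pieces of lengths $1,2,4,\dots$, starting from the left and from the bottom. The last piece may be shorter. The products of the pieces form a tiling, which we denote by $\mathcal T(\mathbf w)$. It has $O(mTL^2)$ tiles.

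The next lemma is the main step. It shows that these few tiles allow us to move a quarter of the way towards an optimal flow that we do not know. The general idea of repeatedly replacing a residual problem by a network that approximates it appears in Axiotis et al. [3], for sums of submodular functions.

**Lemma 3** *Consider an integer flow for some tiling, with loads $\mathbf w$ and value $V$. Let $\mathcal T'=\mathcal T(\mathbf w)$. Then*

(a) $V(\mathcal T')\ge V+\frac14(f^*-V)$;

(b) *if $V(\mathcal T')=V$, every integer optimal solution of $LP(\mathcal T')$ satisfies $f(\mathbf z)=f^*$.*

*Proof* (a) Within a rectangle of Lemma 2, use coordinates in which the bottom left cell is $(1,1)$. For a cell $p=(\alpha,\beta)$ of the rectangle, let $\tau(p)$ be the tile containing $(\lceil\alpha/2\rceil,\lceil\beta/2\rceil)$. The piece of a side that contains position $n$ ends at or before position $2n-1$, and $2\lceil\alpha/2\rceil-1\le\alpha$. Therefore

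$$\tau(p)^+\le p. \tag{12}$$

Halving the coordinates maps at most four cells to any one cell. So for every tile $\tau$,

$$|\{p:\tau(p)=\tau\}|\le4|\tau|. \tag{13}$$

Let $\boldsymbol\pi$ belong to the given flow. Let $(\mathbf g^*,\mathbf w^*,\boldsymbol\pi^*)$ be an optimal flow for the tiling by single cells, which has value $f^*$. We construct a flow for $\mathcal T'$.

For every cell $p$ and every corner $e$ covering it, send $\frac14g^*_{pe}$ from $\tau(p)$ to $e$. This arc exists by (12), and by (13) no tile exceeds its supply. Then send what is left in each tile to the owner of its rectangle.

The first step uses exactly a quarter of the area of each rectangle, because $\tau(p)$ lies in the same rectangle as $p$. The new loads are therefore $\frac34\mathbf w+\frac14\mathbf w^*$. Together with $\frac34\boldsymbol\pi+\frac14\boldsymbol\pi^*$ they satisfy (11), and the value is $\frac34V+\frac14f^*$.

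(b) Sending every tile entirely to the owner of its rectangle, and keeping $\boldsymbol\pi$, gives a flow for $\mathcal T'$ of value $V$. By assumption this flow is optimal.

Let $(\mathbf z,\boldsymbol\phi)$ be an integer optimal solution of $LP(\mathcal T')$. Consider a rectangle with owner $e$. Its bottom left cell $p_0$ is a tile by itself, so (7) and complementary slackness give $\varphi_{\mathbf z}(p_0)\le\phi_{\{p_0\}}=a_e-z_{t(e)}$. Every cell $p$ of the rectangle therefore satisfies

$$a_e-z_{t(e)}\le\varphi_{\mathbf z}(p)\le\varphi_{\mathbf z}(p_0)\le a_e-z_{t(e)}.$$

Thus $\varphi_{\mathbf z}$ is constant on every tile. By Lemma 1, $f(\mathbf z)=V(\mathcal T')\le f^*$. □

### 3.3 Solving the relaxations

A tile may be covered by as many as $2T$ corners, so the network (9)–(11) still has too many arcs. We compress them with a range tree, a standard device for geometric flow problems, see for example Cabello et al. [5].

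**Lemma 4** *For a tiling with $O(mTL^2)$ tiles, one can construct in time $mTL^{O(1)}$ a network with $O(mTL^3)$ arcs and value $V(\mathcal T)$, with the following properties. Its integer flows have the same vectors $(\mathbf w,\boldsymbol\pi)$ as the integer flows for $\mathcal T$. Its optimal node potentials give optimal solutions of $LP(\mathcal T)$.*

*Proof* Sort the corners of a board by column, and build a balanced binary tree on this list. For each node of the tree, create a directed path with one vertex for each corner below that node, in order of nondecreasing height. Add an arc from each vertex to its corner. This takes $O(T\log(2T))$ arcs per board.

The corners whose column is at least that of $\tau^+$ form a suffix of the list, which is the union of $O(\log(2T))$ subtrees. In the path of each of these subtrees, join $\tau$ to the first vertex whose corner is at least as high as $\tau^+$, if there is one. All new arcs have zero cost and unlimited capacity. They replace the arcs from tiles to corners.

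A tile can now reach exactly the corners that cover $\tau^+$. Path decomposition gives the statement on flows, and hence the equality of the values. Adding the dual constraints along a path from a tile through a corner to its period node gives (7). The new vertices have no supply and do not enter the dual objective, so the statement on potentials follows. □

We use the following theorem of van den Brand et al. [4], which is a deterministic version of that of Chen et al. [6]. In a network with $n$ arcs whose supplies, capacities and costs are integers of absolute value at most $R\ge2$, an integer minimum cost flow can be found deterministically in time $n^{1+o(1)}(\log R)^{O(1)}$. Our networks have no improving cycle of unlimited capacity, so unlimited capacities can be replaced by the total supply.

**Theorem 5** *An instance of $FAM^*$ with integer data at most $U$ can be solved by $O(L)$ minimum cost flow computations, each on $O(mTL^3)$ arcs, and $mTL^{O(1)}$ further operations. Hence it can be solved deterministically in time $(mT)^{1+o(1)}(\log U)^{O(1)}$.*

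*Proof* Let $\mathcal T_0$ have one tile for each nonempty board. For $j=0,1,\dots$, use Lemma 4 to compute the loads $\mathbf w^j$ of an integer optimal flow for $\mathcal T_j$, and set $\mathcal T_{j+1}=\mathcal T(\mathbf w^j)$. Stop as soon as $V(\mathcal T_{j+1})=V(\mathcal T_j)$.

All supplies, costs and values are bounded in absolute value by $(mTU)^{O(1)}$. By Observation 3 and Lemma 3(a), the gap $f^*-V(\mathcal T_j)$ is a nonnegative integer that shrinks by a factor of at least $4/3$ in each round. So the algorithm stops after $O(L)$ rounds.

It remains to find integer optimal potentials in the last network. These are given by shortest distances in its residual network, from a new root that is joined to all nodes at zero cost. To compute them, send one unit from the root to every node at minimum cost, ignoring capacities. The arcs with positive flow are tight for the distances, and they connect the root to all nodes. One graph search therefore gives the distances.

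After normalizing $z_0=0$, we have an integer optimal solution of $LP(\mathcal T_{j+1})$. By Lemma 3(b) it minimizes $f$, and Observation 1 gives the plan. □

Every algorithm must read the $mT$ demands. So for polynomially bounded data, the running time is optimal up to the $o(1)$ term. The last network also gives a statement about formulations.

**Corollary 6** *For an instance of $FAM^*$ with integer data at most $U$, one can construct, in the time of Theorem 5, a totally unimodular linear program with $O(mTL^3)$ variables and constraints and with value $f^*$. Each of its integer optimal solutions gives an optimal plan. The program depends on the costs of the instance.*

## 4 A strongly polynomial dynamic program

We first show how to minimize $f$ when each $z_t$ is restricted to three values. We then show that $T+1$ such minimizations are enough. The recursion is over nested intervals of periods, as is that of Even et al. [9]. Treating the intervals in one sorted order resembles the treatment of edges in dynamic programs for convex polygons, see Eppstein et al. [8].

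It is convenient to charge $\bar h^i_t=h^i_{tT}$ for each unit of item $i$ produced in period $t$, in place of its storage cost. For plans that produce exactly the demand, this adds the constant $\sum_{i,t}\bar h^i_td^i_t$ to the objective. For a set $W$ of units, let $\bar h_t(W)$ be the charge for producing all of them in period $t$. In $O(mT^2)$ operations we tabulate the sums $d^i_{1l}$ and $D^i_{1l}$, and

$$E^i(t,l)=\sum_{j\le i}\bar h^j_t\,d^j_{1l}.$$

Let $N_0=\{0\}$, and let $N_1,\dots,N_T$ be sets of at most three integers. A *node* of period $t$ is a pair $(t,\kappa)$ with $\kappa\in N_t$. A *block* is a pair of nodes $B=((k,\kappa),(l,\kappa'))$ with $k<l$ and $\kappa\le\kappa'$. It consists of the periods $(k,l]=\{k+1,\dots,l\}$ and has capacity $\gamma(B)=C(\kappa'-\kappa)$.

- The block is *full* if $\gamma(B)\le D^m_{k+1,l}$. In this case $W(B)$ consists of the $\gamma(B)$ units of smallest rank that are due in $(k,l]$. The *level* of $B$ is the largest rank in $W(B)$, or 0 if $W(B)$ is empty.
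- The block is *complete* if $\gamma(B)\ge D^m_{k+1,l}$. In this case $W(B)$ consists of all units due in $(k,l]$.

The algorithm keeps a label $\Lambda(\nu,\mu)$ for each pair of nodes in which $\nu$ has the earlier period.

**Step 1.** Set $\Lambda((t-1,\kappa),(t,\kappa'))=q_t(\kappa'-\kappa)$ whenever $0\le\kappa'-\kappa\le v_t$. Set all other labels to $\infty$.

**Step 2.** Take the full blocks $B=(\mu,\mu')$ in order of nondecreasing level. Let $k$ be the period of $\mu$. Put $G(B)=0$ if the level is 0, and otherwise put

$$G(B)=\Lambda(\mu,\mu')+\bar h_{k+1}(W(B)). \tag{14}$$

Then, for every node $\nu$ of a period $j<k$, set

$$\Lambda(\nu,\mu')\leftarrow\min\bigl\{\Lambda(\nu,\mu'),\ \Lambda(\nu,\mu)+G(B)-\bar h_{j+1}(W(B))\bigr\}. \tag{15}$$

**Step 3.** Regard each complete block as an arc, whose length is the right-hand side of (14) with the final labels. Find a shortest path from $(0,0)$ to a node of period $T$.

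**Lemma 7** *Given the tables, Steps 1–3 find a minimizer of $f$ over $\{\mathbf z\in P: z_t\in N_t\text{ for all }t\}$, if this set is nonempty, in $O(T^3+T^2\log m)$ operations.*

*Proof* We show that (a) every path of finite length gives a plan of that cost, (b) every admissible $\mathbf z$ gives a path that is no longer than the cost of its greedy plan, and (c) the running time is as stated. By Observation 1 this proves the lemma. The minimizer is recovered by storing a pointer at each update.

(a) A *plan for* a block $B=((k,\kappa),(l,\kappa'))$ chooses $z_t\in N_t$ for $k\le t\le l$, with $z_k=\kappa$, $z_l=\kappa'$ and $0\le z_t-z_{t-1}\le v_t$. It produces exactly the units $W(B)$ in the periods $(k,l]$, on time and within capacity. A full block of level 0 has the empty plan. We show by induction along the computation that each finite value of the right-hand side of (14) is the cost of a plan for $B$.

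By Step 1 and (15), the label in (14) has the form

$$q_{k+1}y+\sum_{n=1}^r\bigl(G(B_n)-\bar h_{k+1}(W(B_n))\bigr). \tag{16}$$

Here $0\le y\le v_{k+1}$, and $B_1,\dots,B_r$ is a possibly empty chain of full blocks, already treated, that leads from $(k+1,\kappa+y)$ to $(l,\kappa')$.

Each $W(B_n)$ is contained in $W(B)$. This is clear in Step 3. In Step 2 it holds because the level of $B_n$ is at most that of $B$, and $W(B)$ contains every unit due in $(k,l]$ whose rank is at most the level of $B$. The sets $W(B_n)$ are disjoint and have $\gamma(B)-Cy$ units in total. So at most $Cy$ units of $W(B)$ remain. Produce these in period $k+1$, and use the plans for $B_1,\dots,B_r$. The cost is (16) plus $\bar h_{k+1}(W(B))$, as required.

Plans for the complete blocks of a path join to form a plan for the whole horizon.

(b) Fix an admissible $\mathbf z$ and its greedy plan, and identify an interval $(k,l]$ with the block $((k,z_k),(l,z_l))$. Call an interval *packed* if none of its periods has spare capacity and every unit produced in it is also due in it. Call it *exact* if its block $B$ is full, the units produced in it are precisely $W(B)$, and the unit of largest rank in $W(B)$, if any, is produced in its first period.

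We claim that a packed interval $(k,l]$ can be partitioned into exact intervals whose levels increase strictly from left to right. If nothing is produced in it, then it is empty or is exact of level 0. Otherwise let $\rho$ be the largest rank produced in it, and let this unit be produced in period $u+1$. By Observation 2, the units produced in $(u,l]$ are precisely those due in $(u,l]$ with rank at most $\rho$. Their number is $C(z_l-z_u)$, so $(u,l]$ is exact of level $\rho$. The units produced in $(k,u]$ have rank below $\rho$, so by Observation 2 they are due by period $u$. Thus $(k,u]$ is packed, and the claim follows by induction on the length.

Next, for an exact interval $(k,l]$ with block $B$, the value $G(B)$ is at most the cost of the greedy plan in $(k,l]$. We use induction on the level, the case of level 0 being trivial. If the level is $\rho>0$, then $(k+1,l]$ is packed and produces only ranks below $\rho$. The blocks of its partition are therefore treated before $B$, and in order from left to right. When $B$ is reached, its label is at most (16) for this chain and $y=z_{k+1}-z_k$. The induction hypothesis and (14) now give the bound.

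Finally, cut the horizon just before each period that has spare capacity. By Observation 2, each piece $(k,l]$ produces exactly the units due in it. Its block is thus complete, and $(k+1,l]$ is packed. The same argument bounds the length of its arc by the cost of the greedy plan in $(k,l]$.

(c) There are $O(T^2)$ blocks. For a full block of positive capacity $\gamma$ on the periods $(k,l]$, binary search finds the least $i$ with $D^i_{k+1,l}\ge\gamma$. Put $n=\gamma-D^{i-1}_{k+1,l}$, where $D^0=E^0=0$. The level is $D^{i-1}_{1T}+d^i_{1k}+n$, and

$$\bar h_t(W(B))=E^{i-1}(t,l)-E^{i-1}(t,k)+n\,\bar h^i_t .$$

For a complete block the charge is $E^m(t,l)-E^m(t,k)$. So each of the $O(T^3)$ updates takes constant time. Sorting the blocks and Step 3 fit within the stated bound. □

To bound the number of calls we use an exchange property. It expresses the $L^\natural$-convexity of $f$. The descent and proximity arguments that follow from it are standard, see Murota [13] and Kolmogorov and Shioura [11]. We give them in the form needed here.

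**Lemma 8** *Let $\psi:\mathbb R\to\mathbb R$ satisfy $\psi(0)=0$, and suppose that $\psi(\delta)$ and $\delta-\psi(\delta)$ are both nondecreasing in $\delta$. For $\mathbf z,\mathbf z'\in P$, put $\varepsilon_t=\psi(z'_t-z_t)$. Then $\mathbf z+\boldsymbol\varepsilon$ and $\mathbf z'-\boldsymbol\varepsilon$ lie in $P$, and*

$$f(\mathbf z+\boldsymbol\varepsilon)+f(\mathbf z'-\boldsymbol\varepsilon)\le f(\mathbf z)+f(\mathbf z').$$

*Proof* Let $\boldsymbol\delta=\mathbf z'-\mathbf z$. For all $k$ and $l$, the number $\varepsilon_l-\varepsilon_k$ lies between $0$ and $\delta_l-\delta_k$. So the difference of coordinates $l$ and $k$ in either new vector lies between $z_l-z_k$ and $z'_l-z'_k$. Since also $\varepsilon_0=0$, both vectors lie in $P$.

The linear terms of $f$ cancel, so it suffices to prove the inequality for each $M^i_t$. Let $k$ and $l$ attain the maxima at $\mathbf z+\boldsymbol\varepsilon$ and $\mathbf z'-\boldsymbol\varepsilon$, respectively. Then

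$$(z_k+\varepsilon_k)+(z'_l-\varepsilon_l)\ \ge\ \begin{cases}z_k+z'_l&\text{if }\delta_k\ge\delta_l,\\ z'_k+z_l&\text{if }\delta_k<\delta_l.\end{cases}$$

In either case the sum of the two maxima is at most $M^i_t(\mathbf z)+M^i_t(\mathbf z')$. □

**Theorem 9** *If $v_t\le1$ for all $t$, then $FAM^*$ can be solved in $O(mT^2+T^4)$ arithmetic operations and comparisons. For arbitrary $\mathbf v$, the same bound holds after one minimum cost flow computation on $O(mT)$ arcs and the rounding of $T$ numbers.*

*Proof* We first find an integer $\mathbf z^0\in P$ that is within $T+1$ of an optimal solution in every coordinate. If $v_t\le1$ for all $t$, take $\mathbf y=\mathbf v$.

In general, solve the linear relaxation of (1)–(4). It is a flow problem on $O(mT)$ arcs, in which period $t$ has capacity $Cv_t$ and unit cost $q_t/C$. By Observation 1 it gives a minimizer $\bar{\mathbf z}$ of $f$ over $P$. Let $\mathbf z^*$ be an integer minimizer closest to $\bar{\mathbf z}$ in the $\ell_1$ norm, and put $\boldsymbol\delta=\mathbf z^*-\bar{\mathbf z}$.

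Suppose that some $\delta_t$ exceeds $T$. Since $\delta_0=0$, two consecutive values among the sorted nonnegative coordinates of $\boldsymbol\delta$ differ by more than 1. Let $\theta$ be the smaller. Apply Lemma 8 to $\bar{\mathbf z}$ and $\mathbf z^*$, with $\psi(\delta)=\min\{1,(\delta-\theta)^+\}$. Then $\boldsymbol\varepsilon$ is a nonzero 0–1 vector, and $f(\bar{\mathbf z}+\boldsymbol\varepsilon)\ge f(\bar{\mathbf z})$. So $\mathbf z^*-\boldsymbol\varepsilon$ is an integer minimizer closer to $\bar{\mathbf z}$, a contradiction. The case $\delta_t<-T$ is symmetric. Hence $\mathbf z^0=\lceil\bar{\mathbf z}\rceil$, which lies in $P$, has the required property.

For $j=0,\dots,T$, use Lemma 7 to find a minimizer $\mathbf z^{j+1}$ of $f$ among the integer points of $P$ with $\|\mathbf z-\mathbf z^j\|_\infty\le1$. Let $Q_j$ be the set of integer points of $P$ with $\|\mathbf z-\mathbf z^0\|_\infty\le j$. We claim that $\mathbf z^j$ minimizes $f$ over $Q_j$.

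This is trivial for $j=0$. Assume it for $j$, and let $\mathbf z'$ minimize $f$ over $Q_{j+1}$. Apply Lemma 8 to $\mathbf z^j$ and $\mathbf z'$, with $\psi(\delta)=\max\{-1,\min\{1,\delta\}\}$. The vector $\mathbf z'-\boldsymbol\varepsilon$ is obtained by moving each differing coordinate of $\mathbf z'$ one step towards $\mathbf z^j$, so it lies in $Q_j$. Thus $f(\mathbf z'-\boldsymbol\varepsilon)\ge f(\mathbf z^j)$, and

$$f(\mathbf z^{j+1})\le f(\mathbf z^j+\boldsymbol\varepsilon)\le f(\mathbf z').$$

Since $\mathbf z^{j+1}\in Q_{j+1}$, the claim follows. Hence $\mathbf z^{T+1}$ is optimal.

The tables are computed once. The total work is $O(mT^2+T^4+T^3\log m)$, which is $O(mT^2+T^4)$ because $T\log m\le T^2+\log^2m$. □

With Orlin's algorithm [14] for the initial flow, the bound for arbitrary $\mathbf v$ is $O(m^2T^2\log^2(mT)+T^4)$.

## 5 Further remarks

The running time in Theorem 5 rests on a flow algorithm that is at present of theoretical interest, and we have made no computational tests. The reduction itself works with any minimum cost flow routine. With Orlin's algorithm it gives a combinatorial method that takes $m^2T^2L^{O(1)}$ operations. Every round gives a lower bound, and its potentials give a feasible plan.

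Section 3 does not use the fact that the boards have the same height. Suppose that each vehicle has a separate compartment for each group of items, with a capacity that depends on the group, and that (i) and (ii) hold within each group. Then Observation 1 applies to each group separately, and Theorem 5 holds with the same proof. No comparison between the storage costs of different groups is needed.

Two questions remain open. The program of Corollary 6 is tight for one cost vector, whereas that of [2] describes a convex hull, and we do not know whether that hull has an extended formulation of almost linear size. Nor do we know whether $FAM^*$ can be solved in $mT\log^{O(1)}(mT)$ arithmetic operations for data of arbitrary size.
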